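# Linear After All

Claude

*Autonomous unpublished manuscript*

### Distance Correlations of Large Random Persistence Diagrams

**Abstract.** Wasserstein distances between persistence diagrams are not of negative type, so the standard theory does not say what their distance correlations measure. We answer this for the 2-Wasserstein distance and a class of large random diagrams. After double centring, the distance between two independent diagrams is asymptotically bilinear, and its kernel is the Green function of an elliptic operator built from the expected diagram. The points of a diagram may depend on one another. The class includes alpha complexes of Poisson samples on a flat torus, observed in any convex window that avoids the percolation threshold. We obtain a limit law for the squared distance, and we show that the distance correlations with the sliced Wasserstein, scale space and $L^1$ landscape distances have positive limits. We also determine which relationships are detected in the limit: exactly those that change the conditional mean of the diagram.

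## 1 Introduction

A persistence diagram computed from a large data set has many points, and they depend on each other in complicated ways. A statistical analysis often retains only the distances between such diagrams. Turner and Spreemann [23] proposed distance correlation for this setting, both to compare two summaries of the same diagram and to relate a summary to a covariate.

They also proved that no Wasserstein distance between diagrams is of negative type. The guarantees of Lyons [19] therefore fail: the correlation may be negative, and it may vanish for dependent variables. They asked which relationships it detects in spaces where those guarantees fail. They also reported that no negative value occurred in any of their simulations.

We address both points for the 2-Wasserstein distance in the limit of large diagrams. Let $D,D'$ be independent, with expected density close to $nf$. We show that the doubly centred distance is asymptotically a negative multiple of

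$$\iint G(x,y)\,d(D-\mathbb ED)(x)\,d(D'-\mathbb ED')(y),$$

where $G$ is the Green function of $-\operatorname{div}(f\nabla)$. This is a positive definite kernel, and it is linear in each diagram.

The form of the answer comes from random matching, a subject going back to Ajtai, Komlós and Tusnády [1]. Caracciolo, Lucibello, Parisi and Sicuro [8] predicted that the quadratic matching cost behaves like a squared $H^{-1}$ norm. Ambrosio, Stra and Trevisan [2] confirmed this for the leading order of the mean. Ledoux [18] studied the fluctuations of the $H^{-1}$ norm, and Goldman and Huesmann [14] those of the displacement. The closest work is that of Feng and Mordant [12], who treat the fluctuations of the cost itself for independent points on a flat torus. For weakly dependent points, Clozeau and Mattesini [10] approximate the optimal coupling. On the topological side, linear statistics such as persistent Betti numbers obey central limit theorems [15]. We know of no earlier limit law for the Wasserstein distance between the diagrams of two large random point clouds.

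The obstacle is that the points of a diagram cannot be resampled or moved one at a time. Their joint law may even be singular. Our new ingredient is a local identity (Proposition 3.5) which says that the average slope of the dual potential is twice the average displacement. It holds for all optimal matchings at once, and it only needs the diagram to look Poisson in one very small square at a time.

There are two lessons for practice. The failure of negative type does not affect the sign of the correlation for these large diagrams. However, the correlation becomes blind to nonlinear relationships that cheaper summaries still detect. Zhu, Zhang, Yao and Shao [24] found a similar loss for Euclidean distances in high dimension.

For alpha complexes our theorem concerns a window in the diagram. We do not treat the whole diagram, or exponents other than 2. Section 7 discusses these limits.

## 2 Background theory

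### 2.1 Diagrams and their summaries

Fix $T>0$ and put $S=[0,T]^2$. We regard a finite diagram $D$ as a counting measure and write $\langle g,D\rangle=\sum_{x\in D}g(x)$. Diagrams lie in a region $\Omega$ with an absorbing set $A$, of one of two kinds.

- The *triangle*: $\Omega=\{0\le b<d\le T\}$ and $A=\{d\le b\}$.
- A *window*: $\Omega$ is non-empty, open and convex, $\overline\Omega\subset\{0<b<d<T\}$, and $A=\mathbb R^2\setminus\Omega$.

Let $d_\Omega(D,D')^2$ be the least cost of a partial matching. A pair $(x,y)$ costs $|x-y|^2$, and an unmatched point $x$ costs $\operatorname{dist}(x,A)^2$. For the triangle this is the distance $d_2$ of [23]. For a window it is the same distance with everything outside $\Omega$ treated as noise, as in [13].

A *linear summary* is a distance of the form $\|\langle\Phi,D-D'\rangle\|_*$. Here $\Phi$ is a bounded measurable map from $\Omega$ to a separable Hilbert space, and $\|\cdot\|_*$ is a continuous seminorm. Examples are:

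- Betti curves with the $L^1$ or $L^2$ norm;
- the persistence scale space distance [21];
- the $L^1$ distance between landscapes [7], which equals the $L^1$ distance between the functions $(t,m)\mapsto\beta^{t-m,t+m}$;
- the sliced Wasserstein distance [9], which is an $L^1$ distance between distribution functions of projections.

A summary *separates densities* if $\|\int\Phi g\|_*>0$ for every non-zero $g\in L^2(\Omega)$. The last three examples do so. This follows from injectivity of Gaussian convolution, of integration over quadrants and of the Radon transform, respectively.

### 2.2 Distance correlation

Primes denote independent copies. The *double centring* of a square integrable function $\Psi$ of $(X,X')$ is

$$\Psi^\circ=\Psi-\mathbb E[\Psi\mid X]-\mathbb E[\Psi\mid X']+\mathbb E\Psi .$$

This is an orthogonal projection in $L^2$. For random elements $X,Y$ of separable metric spaces, with finite second moments,

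$$\operatorname{dvar}(X)=\|d_{\mathcal X}(X,X')^\circ\|_{L^2}^2,\qquad \operatorname{dcor}(X,Y)=\frac{\mathbb E[d_{\mathcal X}(X,X')^\circ\,d_{\mathcal Y}(Y,Y')^\circ]}{\sqrt{\operatorname{dvar}(X)\operatorname{dvar}(Y)}} .$$

The distance variance is positive unless $X$ is constant [19].

A space has *negative type* if $\iint d_{\mathcal Y}\,d\sigma\,d\sigma\le0$ for every finite signed measure $\sigma$ of total mass zero and finite first moment. It has *strong negative type* if equality also forces $\sigma=0$. Lyons [19] proved that separable Hilbert spaces have strong negative type, and that dependent variables in two spaces of strong negative type have positive distance correlation.

### 2.3 Local random diagrams

The constants $c,C>0$ depend only on the model and may change from line to line. We always take $n$ large. We write $X\prec Y$, or $X=O_\prec(Y)$, when $|X|\le(\log n)^CY$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-k})$ for every $k$.

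**Definition 2.1.** A *local model* is a sequence of random diagrams $D=D_1+\dots+D_n$ in $\Omega$, built from independent random elements $\zeta_1,\dots,\zeta_n$, such that the following hold for some $\gamma\in(0,\frac12]$.

- **(L1)** $D_i$ has $O_\prec(1)$ points and is a function of $(\zeta_l)_{l\in I_i}$. The sets $I_i$ are deterministic and non-empty, $|I_i|\prec1$, and each $l$ lies in $O_\prec(1)$ of them. Write $i\sim i'$ if $I_i\cap I_{i'}\ne\emptyset$.
- **(L2)** Each $D_i$ has intensity $f_n$, where $\|f_n-f\|_\infty\le Cn^{-\gamma}$ and $f$ is positive and $\gamma$-Hölder on $\overline\Omega$.
- **(L3)** The expected number of pairs of different members $x\in D_i$, $y\in D_{i'}$ with $i\sim i'$ and $|x-y|\le n^{-1/4}$ is at most $Cn^{1-\gamma}$.
- **(L4)** Put $\eta=(D-\mathbb ED)/\sqrt n$ and $\eta(g)=\langle g,\eta\rangle$. For every $g\in L^2(\Omega)$, the variance $\mathbb E\eta(g)^2$ is at most $C\|g\|_2^2$ and converges. The limit is non-zero for some $g$.

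One example is the union of $n$ independent, identically distributed diagrams of bounded size. It suffices that they have a positive Hölder intensity, and contain two points within $\epsilon$ of each other with probability $O(\epsilon^c)$. Section 4 treats alpha complexes.

Put $\xi=\eta-\eta'=(D-D')/\sqrt n$.

**Lemma 2.2.** *In a local model the following hold.*

*(a) The variables $\eta(g)$ converge jointly in law to a centred Gaussian family $Z(g)$, and their squares are uniformly integrable. For bounded $g$ all moments converge.*

*(b) $\|\langle\kappa,\eta\otimes\eta'\rangle\|_{L^2}\le C\|\kappa\|_2$ for all $\kappa\in L^2(\Omega^2)$.*

*(c) If $\kappa$ is symmetric and is a finite sum of products of bounded functions, then*
$$\operatorname{Var}\langle\kappa,\xi\otimes\xi\rangle\le C\|\kappa\|_2^2+O_\prec(\|\kappa\|_\infty^2/n).$$

*Proof.* We use the cumulant method [16]. A joint cumulant of $D_{i_1},\dots,D_{i_q}$ vanishes unless the indices are connected under $\sim$. For fixed $q$ there are $O_\prec(n)$ connected tuples, and each gives a signed measure of total variation $O_\prec(1)$. So for bounded $g$ and $q\ge3$, the $q$th cumulant of $\eta(g)$ is $O_\prec(n^{1-q/2})$. This proves (a) for bounded $g$, and (L4) extends it to $L^2$.

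For (b), apply (L4) in each variable. The variance in (c) consists of two pairings of covariances and a fourth cumulant. The pairings are at most $C\|\kappa\|_2^2$ by (L4), and the cumulant is bounded as above. ∎

### 2.4 The Green kernel

Let $H$ consist of the functions in $H^1(S)$ that vanish almost everywhere outside $\Omega$. On $H$ put $\mathcal E(g,h)=\int_\Omega f\,\nabla g\cdot\nabla h$ and $\mathcal E(g)=\mathcal E(g,g)$. This form has eigenfunctions $e_k$ forming an orthonormal basis of $L^2(\Omega,f\,dx)$, with eigenvalues $0<\lambda_1\le\lambda_2\le\cdots$.

Comparison with the Neumann problem on $S$ and the Dirichlet problem on a small square gives $ck\le\lambda_k\le Ck$. Hence

$$G=\sum_k\lambda_k^{-1}e_k\otimes e_k\in L^2(\Omega^2).$$

Define
$$\mathfrak g_n=\langle G,\eta\otimes\eta'\rangle,\qquad \mathfrak g=\sum_k\lambda_k^{-1}Z(e_k)Z'(e_k).$$

By Lemma 2.2 and (L4),
$$\|\mathfrak g_n\|_{L^2}^2\to\|\mathfrak g\|_{L^2}^2=\sum_{k,l}\frac{(\mathbb E[Z(e_k)Z(e_l)])^2}{\lambda_k\lambda_l}>0.\tag{2.1}$$

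A Green function is the time integral of a heat kernel. One can therefore read $G$ as a scale space kernel, adapted to $f$ and integrated over all bandwidths.

## 3 The Wasserstein distance is a kernel in disguise

Put $F=d_\Omega(D,D')^2$ and $m_n=\mathbb EF$. The following is our central result.

**Theorem 3.1.** *In every local model:*

*(a) $\|F^\circ+2\mathfrak g_n\|_{L^2}\le Cn^{-c}$.*

*(b) $F-m_n$ converges in law, together with its second moment, to*
$$\sum_k\lambda_k^{-1}(X_k^2-\mathbb EX_k^2),\qquad X_k=Z(e_k)-Z'(e_k).$$

*(c) $m_n\to\infty$, and $\|\sqrt{m_n}\,d_\Omega(D,D')^\circ+\mathfrak g_n\|_{L^2}\to0$.*

We first bound the dual potential of the matching. We then show that it nearly solves an elliptic equation, and finally pass from the potential to the cost.

### 3.1 Counting points

A superscript $(l)$ means that $\zeta_l$ has been replaced by an independent copy. Put $\Theta=\sum_i\sum_{l\in I_i}(D_i+D_i^{(l)})$.

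**Lemma 3.2.** *There is a dyadic subdivision of $S$ into squares, called pixels, whose side $r$ satisfies $n^{-1/2}\le r\prec n^{-1/2}$, such that w.o.p.:*

- *$|D(Q)-D'(Q)|\prec\sqrt{n|Q|}$ for every dyadic square $Q$ of side at least $r$;*
- *$(D+D'+\Theta)(P)\prec1$ for every pixel $P$;*
- *every point of $\overline\Omega$ is within $Cr$ of a point of $D$.*

*Proof.* Colour the indices with $O_\prec(1)$ colours so that distinct neighbours under $\sim$ have different colours. Bernstein's inequality in each colour class gives $|D(Q)-\mathbb ED(Q)|\prec1+\sqrt{n|Q|}$ w.o.p., for all dyadic squares of side at least $1/n$. The same argument applies to $D'$ and $\Theta$.

Take $r\sqrt n$ comparable to a sufficiently large power of $\log n$. Then every pixel inside $\Omega$ is occupied. By convexity, every point of $\overline\Omega$ is within $Cr$ of such a pixel. ∎

All pathwise bounds below are made on this event. Off the event the quantities involved are bounded by powers of $n$, so its complement is negligible in moment estimates.

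### 3.2 The dual potential

Fix an optimal matching. Its *edges* are the matched pairs, together with the segments joining unmatched points to nearest points of $A$. All edges lie in $\overline\Omega$. For $x\in D$ let $y(x)$ be the other end of its edge, and put $v(x)=x-y(x)$.

By linear programming duality, $F$ is the maximum of $\sum_{x\in D}\alpha_x+\sum_{y\in D'}\beta_y$ subject to
$$\alpha_x+\beta_y\le|x-y|^2,\qquad\alpha_x\le\operatorname{dist}(x,A)^2,\qquad\beta_y\le\operatorname{dist}(y,A)^2.$$
Choose a maximiser measurably, set $\beta_y=0$ for $y\in A$, and define
$$\varphi(z)=\min_{y\in D'\cup A}\big(|z-y|^2-\beta_y\big).$$

This function is $C$-Lipschitz on $S$ and vanishes on $A$, so it lies in $H$. The pair $(\varphi,\beta)$ is feasible and $\varphi(x)\ge\alpha_x$, so $\varphi(x)=\alpha_x$ on $D$. Complementary slackness gives
$$\varphi(z)+\beta_y\le|z-y|^2,\quad\text{with equality when }z\in D,\ y=y(z).\tag{3.1}$$
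For any diagram $D^*$, weak duality gives
$$d_\Omega(D^*,D')^2\ge F+\langle\varphi,D^*-D\rangle.\tag{3.2}$$

**Lemma 3.3.** *Let $\Lambda_P$ be the Lipschitz constant of $\varphi$ on the pixel $P$. Then*
$$\Lambda_P\le Cr+C\max\{|v(x)|:x\in D,\ \operatorname{dist}(x,P)\le Cr\},\tag{3.3}$$
*where an empty maximum is zero. Moreover $F\prec1$, $\sum_P\Lambda_P^2\prec1$ and $\|\nabla\varphi\|_2\prec n^{-1/2}$.*

*Proof.* At almost every $z\in\Omega$ we have $\nabla\varphi(z)=2(z-y)$, where $y\in\overline\Omega$ attains the minimum. Let $\delta=Cr$ be the covering radius from Lemma 3.2. If $|y-z|>3\delta$, choose $x\in D$ within $\delta$ of $z+3\delta(y-z)/|y-z|$.

Adding the minimality conditions at $z$ and $x$ gives $(x-z)\cdot(y-y(x))\le0$. Therefore
$$2\delta|y-z|\le(x-z)\cdot(y-z)\le(x-z)\cdot(y(x)-z)\le4\delta(4\delta+|v(x)|).$$
This proves (3.3). Summing gives $\sum_P\Lambda_P^2\le C(1+F)$, and so $\|\nabla\varphi\|_2\le Cr\sqrt{1+F}$.

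Put $\sigma=D-D'$. Write $\varphi_Q$ for the average on a dyadic square $Q$, and $\hat Q$ for its parent. Taking $D^*=D'$ in (3.2),
$$F\le\langle\varphi,\sigma\rangle=\varphi_S\sigma(S)+\sum_Q(\varphi_Q-\varphi_{\hat Q})\sigma(Q)+\sum_P\int_P(\varphi-\varphi_P)\,d\sigma,$$
where $Q$ runs over proper dyadic subsquares of side at least $r$.

Poincaré's inequality gives $|\varphi_S|\le C\|\nabla\varphi\|_2$ and $|\varphi_Q-\varphi_{\hat Q}|\le C\|\nabla\varphi\|_{L^2(\hat Q)}$. By Cauchy–Schwarz, each of the $O(\log n)$ generations contributes $O_\prec(\sqrt n\|\nabla\varphi\|_2)$. The last sum is $O_\prec(r\sum_P\Lambda_P)=O_\prec(\sqrt{1+F})$. Thus $F\prec\sqrt{1+F}$, and the remaining claims follow. ∎

### 3.3 Sliding a Poisson sample

At a point $x\in D$, the vector $2v(x)$ is a supergradient of $\varphi$. We want its average over $D$ to agree with the Lebesgue average of $\nabla\varphi$. The law of large numbers does not give this, because $\varphi$ adapts to $D$ at the scale of single points. Instead we compare two ways of moving a sample sideways.

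Put $j=\lfloor n^{\gamma/100}\rfloor$ and $M=j^{12}$. Cut $[0,M]^2$ into $j^{10}$ rows of height $j^2$. Given a configuration $\mu$, form $\mu^-$ by deleting the $j$ rightmost points of every row, and $\mu^+$ by deleting the $j$ leftmost. Put $\mathbf e=(1,0)$.

For multisets of equal size, let $W$ be the square root of the least sum of squared distances in a bijection. For a multiset $\nu$, let $\Gamma_k(\nu)$ consist of all multisets obtained by deleting at most $k$ points of $\nu$ and adding at most $k$ arbitrary points of the disc $B(0,n)$.

**Lemma 3.4.** *Let $\mu$ be Poisson on $[0,M]^2$ with constant intensity $a\in[\min f,\max f]$, and put $s=1/(aj)$. Let $\nu$ be a fixed multiset of at most $n^2$ points. The following hold w.o.p., uniformly in $a$ and $\nu$.*

*(i) $|\mu|\le CM^2$. Every row has more than $2j$ points, and its first $j$ and last $j$ points are within distance 1 of the respective ends.*

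*(ii) For every $k\ge1$ and every $\sigma\in\Gamma_k(\nu)$ with $|\sigma|=|\mu^-|$,*
$$W(\mu^+,\sigma)\le W(\mu^-+s\mathbf e,\sigma)+C\big(j^2\sqrt k+Mj^{-3/2}\big)\log n.$$

*Proof.* The abscissae $t_1<\dots<t_N$ in a row form a Poisson process of rate $aj^2$. By Bernstein's inequality for exponential variables, w.o.p. (i) holds and, for all admissible indices,
$$|t_{i+j}-t_i-s|\le j^{-3/2}\log n,\qquad t_{i'}-t_i\le Cj^2\quad\text{if }i'-i\le j^4.\tag{3.4}$$

Condition on the number of points in every row. In a row with $N$ points, mark the indices $1,1+j^4,1+2j^4,\dots$ that are at most $N-j$, and also $N-j$. Let $t^-$ list the $t_i$ at marked indices in all rows. Let $t^+$ list the corresponding $t_{i+j}$.

Given $t^\pm$, the configuration $\mu^\pm$ has the law of $\Psi(t^\pm,U)$, with the same map $\Psi$ for both signs. Here $U$ is uniform on a unit cube of suitable dimension. The map $\Psi$ places a point of uniform height at each listed abscissa, and places the required number of independent uniform points in each intervening rectangle.

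When the gaps in $t$ are at most $Cj^2$, the function $U\mapsto W(\Psi(t,U),\sigma)$ is $Cj^2$-Lipschitz for the Euclidean norm. Call its mean $\overline W(t,\sigma)$. The uniform measure on a cube is a Lipschitz image of Gaussian measure. So Gaussian concentration [5] shows that a deviation exceeding $Cj^2\sqrt k\log n$ has probability at most $2e^{-k\log^2n}$.

Rounding the added points of $\sigma$ to $\mathbb Z^2$ changes $W$ by at most $\sqrt k$, and leaves at most $n^{Ck}$ possibilities for $\sigma$. Take a union bound over these and over $k$, once for each sign. We find that w.o.p. both
$$|W(\mu^+,\sigma)-\overline W(t^+,\sigma)|\quad\text{and}\quad|W(\mu^-+s\mathbf e,\sigma)-\overline W(t^-+s,\sigma)|$$
are at most $Cj^2\sqrt k\log n$ for all $k$ and $\sigma$.

Finally, using the same $U$ for two lists gives $|\overline W(t,\sigma)-\overline W(t',\sigma)|\le CM\|t-t'\|_\infty$. Now (3.4) gives (ii). ∎

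### 3.4 An elliptic equation for the potential

A *block* is a square of the grid of side $M/\sqrt n$ that is contained in $\Omega$. Write $f_Q$ for the value of $f$ at the centre of a block $Q$.

Dilate $Q$ by $\sqrt n$, identify it with $[0,M]^2$, and let $\mu,\nu$ be the images of $D\cap Q$ and $D'\cap Q$. Call $Q$ *good* if (i) and (ii) of Lemma 3.4 hold with $a=f_Q$, for each of the four rotations of the square. With $3Q$ the concentric square of three times the side, put
$$E_Q=M^2+n\sum_{\text{edges with an end in }3Q}(\text{length})^2 .$$
Lemma 3.3 gives $\sum_QE_Q\prec n$.

**Proposition 3.5.** *In every good block,*
$$\Big|\,nf_Q\int_Q\nabla\varphi-2\sum_{x\in D\cap Q}v(x)\Big|\prec\frac{E_Q}{\sqrt{nj}} .$$

*Proof.* Work in dilated units, multiplying $\varphi$ and $\beta$ by $n$ so that (3.1) is preserved. Note that $E_Q\ge j^{24}$.

Consider the edges with exactly one end in $Q$. Those of length at most $j^4$ have that end within $j^4$ of $\partial Q$, so Lemma 3.2 bounds their number by $O_\prec(Mj^4)$. There are at most $E_Qj^{-8}$ longer ones. Also $\mu\setminus\mu^-$ has $j^{11}$ points. Hence
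$$\sigma=\{y(x):x\in\mu^-\}$$
belongs to $\Gamma_k(\nu)$ for some $k\prec E_Qj^{-8}$.

The error in Lemma 3.4(ii) is therefore $O_\prec(\sqrt{E_Q}\,j^{-3/2})$. Matching $x+s\mathbf e$ to $y(x)$ costs at most $CE_Q$, so squaring gives
$$W(\mu^+,\sigma)^2\le\sum_{x\in\mu^-}|v(x)+s\mathbf e|^2+O_\prec(E_Qj^{-3/2}).$$
On the other hand, (3.1) gives
$$W(\mu^+,\sigma)^2\ge\langle\varphi,\mu^+\rangle+\sum_{y\in\sigma}\beta_y=\langle\varphi,\mu^+-\mu^-\rangle+\sum_{x\in\mu^-}|v(x)|^2.$$
Since $s^2|\mu|\le CE_Qj^{-2}$, we obtain
$$\langle\varphi,\mu^+-\mu^-\rangle\le2s\sum_{x\in\mu^-}v(x)\cdot\mathbf e+O_\prec(E_Qj^{-3/2}).\tag{3.5}$$

The left side involves only the $j$ points at each end of each row. The sum of $\varphi$ over one such group equals $j^{-1}$ times the integral of $\varphi$ along that end, up to $Cj^3\Lambda$. Here $\Lambda$ is the Lipschitz constant on the adjacent square of side $j^2$.

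There are $2j^{10}$ such squares, and (3.3) gives $\sum\Lambda^2\prec E_Q$. So the total error is $O_\prec(j^8\sqrt{E_Q})=O_\prec(E_Qj^{-4})$. As $j^{-1}=sf_Q$,
$$\langle\varphi,\mu^+-\mu^-\rangle=sf_Q\int_Q\nabla\varphi\cdot\mathbf e+O_\prec(E_Qj^{-4}).$$

Divide (3.5) by $s$. Restoring the omitted points changes the sum by at most $j^{11/2}\sqrt{E_Q}$. Thus
$$f_Q\int_Q\nabla\varphi\cdot\mathbf e\le2\sum_{x\in\mu}v(x)\cdot\mathbf e+O_\prec(E_Qj^{-1/2}).$$
Apply this in all four directions and undo the dilation. ∎

**Proposition 3.6.** *There are $c_1>0$ and random variables $\epsilon_n$ with $\|\epsilon_n\|_{L^2}\le n^{-c_1}$ such that every $h\in C^2(\overline\Omega)$ vanishing near $A$ satisfies*
$$|\sqrt n\,\mathcal E(\varphi,h)-2\xi(h)|\le\epsilon_n\|h\|_{C^2}.$$

*Proof.* We first show that most blocks are good. The total variation distance between $D\cap Q$ and the Poisson process of the same intensity is at most $C(b_1+b_2)$, where
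$$b_1=\sum_{i\sim i'}\mathbb ED_i(Q)\,\mathbb ED_{i'}(Q)$$
and $b_2$ is the expected number of pairs of different points in $Q$ coming from indices $i\sim i'$. This is the Chen–Stein bound [3, Theorem 2]. It is applied to the indicators that a given point of $D_i$ lies in a given cell of a partition of $Q$, and the partition is then refined.

We have $b_1\prec M^4/n$. Blocks have diameter less than $n^{-2/5}$, so (L3) shows that the average of $b_2$ over blocks is at most $CM^2n^{-\gamma}$. Replacing the intensity by $nf_Q$ costs at most
$$n\int_Q|f_n-f_Q|\le CM^2n^{-2\gamma/5}.$$
Since $M^2\le n^{\gamma/4}$, the average over blocks of the total variation distance from the homogeneous Poisson process is at most $Cn^{-c}$.

As $D'$ is independent of $D$, we may condition on it and apply Lemma 3.4. Let $B$ be the part of $\Omega$ outside the good blocks. We conclude that $\mathbb E|B|\le Cn^{-c}$.

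Lemma 3.2 gives $D(B)\prec n(|B|+M/\sqrt n)$. By Cauchy–Schwarz and Lemma 3.3,
$$n\int_B|\nabla\varphi|+\sum_{x\in D\cap B}|v(x)|\prec\sqrt n\,(|B|+M/\sqrt n)^{1/2}.$$
The same quantities taken over all of $\Omega$ are $O_\prec(\sqrt n)$. On a block, $\nabla h$ and $f\nabla h$ oscillate by at most $Cn^{-c}\|h\|_{C^2}$.

Multiply Proposition 3.5 by $\nabla h$ at the centre of the block, and sum. This shows that
$$\Big|\,n\,\mathcal E(\varphi,h)-2\sum_{x\in D}\nabla h(x)\cdot v(x)\Big|\prec\sqrt n\,\big(n^{-c}+|B|^{1/2}\big)\|h\|_{C^2}.$$
Finally, $h$ and $\nabla h$ vanish on $A$. Taylor expansion along the edges gives
$$\langle h,D-D'\rangle=\sum_{x\in D}\nabla h(x)\cdot v(x)+O(F\|h\|_{C^2}).$$
Dividing by $\sqrt n$ completes the proof. ∎

### 3.5 Proof of Theorem 3.1

*Step 1: smoothing the eigenfunctions.* We use a variation of the domain, in the manner of Savaré [22]. Extend $e_k$ by zero to $A$. For $|z|\le1$ and small $\varepsilon$, put
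$$T_zx=x+\varepsilon((3,-3)+z)\quad\text{or}\quad T_zx=x+C_1\varepsilon(x-x_0)+\varepsilon z,$$
for the triangle or a window respectively. Here $x_0\in\Omega$ and $C_1$ is a large constant. These maps send $\overline\Omega$ into $\Omega\cup A$, and send points within $\varepsilon$ of $A$ into $A$.

Let $h_k$ be the average of $e_k\circ T_z$ against a smooth probability density supported in $|z|\le1$. Then $h_k$ vanishes near $A$, and
$$\|h_k\|_{C^2}\le C\varepsilon^{-3},\qquad\|h_k-e_k\|_2\le C\varepsilon\sqrt{\lambda_k},\qquad\mathcal E(h_k)\le(1+C\varepsilon^\gamma)\lambda_k.$$
The last bound follows from a change of variables, since $f$ is positive and Hölder. The eigenvalue equation now gives
$$\mathcal E(h_k-e_k)=\mathcal E(h_k)-\lambda_k-2\lambda_k\int fe_k(h_k-e_k)\le C\varepsilon^\gamma k^2.$$

Take $K=\lfloor n^{c_2}\rfloor$ and $\varepsilon=K^{-8/\gamma}$. Choose $c_2>0$ so small that $\varepsilon^{-3}n^{-c_1}\le K^{-3}$ and $\varepsilon^{-12}\le\sqrt n$. Then $\|h_k-e_k\|_{H^1}\le CK^{-3}$ for $k\le K$. Put
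$$G_K=\sum_{k\le K}\frac{h_k\otimes h_k}{\lambda_k},\qquad u=\sum_{k\le K}\frac{\xi(h_k)}{\lambda_k}h_k,\qquad w=\sqrt n\,\varphi-2u.$$
We have $\|G_K-G\|_2\le CK^{-1/2}$ and $\|G_K\|_\infty\prec\varepsilon^{-6}$.

*Step 2: identifying the potential.* For $k\le K$, Proposition 3.6 and Lemma 3.3 show that
$$\lambda_k\sqrt n\int f\varphi e_k=\sqrt n\,\mathcal E(\varphi,e_k)$$
differs from $2\xi(h_k)$ by $O_\prec(K^{-3})$ in $L^2$. The projection of $\sqrt n\varphi$ on the remaining eigenfunctions has squared norm at most $Cn\mathcal E(\varphi)/\lambda_K\prec1/K$. Hence
$$\mathbb E\|w\|_2^2\prec1/K.\tag{3.6}$$

*Step 3: from the potential to the cost.* Put $V=F-\langle G_K,\xi\otimes\xi\rangle$. Following del Barrio and Loubes [4], we combine duality with the Efron–Stein inequality. By symmetry between $D$ and $D'$, that inequality reads
$$\operatorname{Var}V\le2\sum_l\mathbb E(V-V^{(l)})_+^2.$$

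The signed measure $\Delta_l=D^{(l)}-D$ has total variation $O_\prec(1)$, and $\sum_l|\Delta_l|\le\Theta$. Use (3.2) and expand the quadratic form to get
$$V-V^{(l)}\le-n^{-1/2}\langle w,\Delta_l\rangle+O_\prec(\varepsilon^{-6}/n).$$
By Cauchy–Schwarz and Lemma 3.2,
$$\sum_l(V-V^{(l)})_+^2\prec\frac1n\sum_P\sup_Pw^2+\frac{\varepsilon^{-12}}n.$$

On each pixel, $\sup_Pw^2\le2r^{-2}\int_Pw^2+4r^2\|\nabla w\|_{L^\infty(P)}^2$. Therefore
$$\frac1n\sum_P\sup_Pw^2\le C\Big(\|w\|_2^2+r^2\sum_P\Lambda_P^2+\frac{\|\nabla u\|_\infty^2}n\Big).$$
Since $\mathbb E\|\nabla u\|_\infty^2\prec\varepsilon^{-6}$, (3.6) and Lemma 3.3 give
$$\operatorname{Var}V\le Cn^{-c}.\tag{3.7}$$

*Step 4: parts (a) and (b).* The double centring of $\langle G_K,\xi\otimes\xi\rangle$ is $-2\langle G_K,\eta\otimes\eta'\rangle$. So (3.7) and Lemma 2.2(b) prove (a).

For any fixed $\kappa$ as in Lemma 2.2(c), that lemma and (3.7) give
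$$\limsup_n\operatorname{Var}\big(F-\langle\kappa,\xi\otimes\xi\rangle\big)\le C\|G-\kappa\|_2^2.$$
The variable $\langle\kappa,\xi\otimes\xi\rangle$ converges with all moments by Lemma 2.2(a). Letting $\kappa\to G$ proves (b), and shows that $(F-m_n)^2$ is uniformly integrable.

*Step 5: part (c).* Fix $g_1,\dots,g_q\in C_c^\infty((0,1)^2)$ with orthonormal gradients. Dilate a block $Q$ as before, and put
$$\tau_k=\frac{\langle g_k(\cdot/M),\mu-\nu\rangle}{f_QM},\qquad h=M\sum_k\tau_kg_k(\cdot/M).$$
Let $E_Q'$ be the dilated cost of the edges with an end in $Q$. For each of them,
$$2(h(x)-h(y))\le|\nabla h(x)|^2+(1+\|\nabla^2h\|_\infty)|x-y|^2.$$
Summing gives
$$(1+\|\nabla^2h\|_\infty)E_Q'\ge2f_QM^2\sum_k\tau_k^2-\sum_{x\in\mu}|\nabla h(x)|^2.$$

For all but a vanishing fraction of blocks, $(\mu,\nu)$ is within $o(1)$ in total variation of two independent homogeneous Poisson processes. On these blocks $\sqrt{f_Q}\,\tau_k$ is asymptotically normal with variance $2\|g_k\|_2^2$. Also $\|\nabla^2h\|_\infty\to0$ in probability, and the last sum is $M^2(f_Q\sum_k\tau_k^2+o_{\mathbb P}(1))$.

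Fatou's lemma gives $\mathbb EE_Q'/M^2\ge2\sum_k\|g_k\|_2^2-o(1)$ on these blocks. Since $\sum_QE_Q'\le2nF$,
$$\liminf_nm_n\ge c\sum_k\|g_k\|_2^2.$$
The right side can be made arbitrarily large, because the reciprocals of the Dirichlet eigenvalues of a square have infinite sum. Thus $m_n\to\infty$.

Finally,
$$2\sqrt{m_n}\,(\sqrt F-\sqrt{m_n})-(F-m_n)=(F-m_n)\,\frac{\sqrt{m_n}-\sqrt F}{\sqrt{m_n}+\sqrt F}.$$
The fraction is bounded by 1 in absolute value and tends to zero in probability. By uniform integrability the expression tends to zero in $L^2$. Double centring and (a) give (c). ∎

## 4 Geometric random complexes on a torus

Let $n$ be a perfect square. Take a unit intensity Poisson process on the flat torus $\mathbb R^2/\sqrt n\,\mathbb Z^2$, and filter its alpha complex by radius. This is an intrinsic, Poisson version of the torus experiment in [23].

Write $\rho$ for the distance to a point set. We use the following fact about a unit intensity Poisson process $\mathcal P$ in the plane [20, Chapters 3 and 4]. There is a critical radius $r_c$ such that, for $t<r_c$, the probability that $\{\rho\le t\}$ contains a path from the unit disc to distance $R$ decays exponentially in $R$. For $t>r_c$ the same holds for $\{\rho>t\}$.

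**Theorem 4.1.** *Let $\Omega$ be any window whose closure misses the line $b=r_c$. Then the degree-one diagram of the alpha complex, restricted to $\Omega$, coincides w.o.p. with a local model.*

The true diagram has at most a constant times as many points as the sample. Passing to the local model therefore changes $d_\Omega$ and every linear summary by $O(n^{-k})$ in $L^2$, for every $k$. Theorem 3.1 and the results of Sections 5 and 6 thus apply to distances computed from the true diagrams.

*Proof.* We use the standard dual description of the diagram [11]. Its finite points correspond to local maxima $o$ of $\rho$, apart from the global maximum on the torus. Such a maximum is the circumcentre of an acute triangle with empty circumdisc, and its death time is $\rho(o)$. Its birth time $b(o)$ is half the distance between two sample points, and
$$t<b(o)\iff\text{the component of }o\text{ in }\{\rho>t\}\text{ contains a point where }\rho>\rho(o).\tag{4.1}$$
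Choose $0<t_0<t_1<T$ so that all births in $\overline\Omega$ lie in $(t_0,t_1)$ and $r_c\notin[t_0,t_1]$.

*Step 1: locality.* For a large integer $R$, consider the finite planar set $X=\mathcal P\cap B(0,R)$. Let $D^R$ consist of the points of its diagram that lie in $\Omega$ and come from maxima in the unit square centred at 0. Set $D^R=\emptyset$ if $|X|>4R^2$. Thus $|D^R|\le CR^2$.

Compare $X$ with $\tilde X=\mathcal P\cap B(0,R+1)$. Their functions $\min(\rho,T)$ agree on $B(0,R/2)$. So for $t\in[t_0,t_1]$, the two components in (4.1) either coincide or both leave that disc.

- If $t_0>r_c$, leaving the disc requires a path of diameter $R/4$ in $\{\rho>t_0\}\cap B(0,R/2)$.
- If $t_1<r_c$, suppose that all components of $\{\rho_{\tilde X}\le t_1\}$ have diameter less than $R/4$. A bounded component of $\{\rho>t\}$ is enclosed by one of them. So components that leave the disc are unbounded, and (4.1) holds for both sets.

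Hence $D^R=D^{R+1}$ outside an event of probability at most $Ce^{-cR}$.

The same bound holds after any five deterministic points are added to $\mathcal P$. In the first case this is monotonicity. In the second, removing five discs from a chain of diameter $R/4$ leaves a chain of diameter at least $cR$.

On the torus take $R=\lceil\log^2n\rceil$. Let the $\zeta_l$ be the restrictions of the sample to unit squares, and let $D_i$ be the translate of $D^R$ to the $i$th square. Then (L1) holds.

The argument above also identifies $\sum_iD_i$ with the true diagram w.o.p., with one addition when $t_1<r_c$. In that case $\{\rho>t\}$ has exactly one component of diameter at least $R/4$, and we must show that it contains a point with $\rho>T$.

Choose a constant $T'>T$ such that, with probability at least $\frac12$, no loop in $\{\rho\le t_1\}$ of diameter at least $T'$ winds round the origin of the plane. By Harris's inequality [17], with probability at least $c$ this happens and $B(0,3T')$ is empty. Then $\rho(0)>T$, and 0 is joined to distance $R/2$ in $\{\rho>t_1\}$. These last two properties are determined in $B(0,R)$. The torus contains $cn/R^2$ disjoint such discs, so w.o.p. one of them supplies the required point.

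*Step 2: the intensity.* Almost surely, each point $(b,d)$ of $D^R$ determines a unique triangle $x_1x_2x_3$ and a unique pair $p,q$ with $|p-q|=2b$. Call these at most five points *marked*. Write $x_i=o+de^{\mathrm i\theta_i}$. Up to labelling there are three cases:

- the pair is disjoint from the triangle, $p$ is free, and $q=p+2be^{\mathrm i\alpha}$;
- $p=x_1$ and $q=x_1+2be^{\mathrm i\alpha}$;
- the pair is $x_1,x_2$, and $\theta_2=\theta_1+2\arcsin(b/d)$.

Let $\omega$ denote the free coordinates other than $(b,d)$. They range over a set of measure at most $CR^2$. The marked points and the Jacobian $J$ are uniformly Lipschitz in $(b,d)\in\overline\Omega$, and $J$ is bounded. By the Mecke formula [17], with labelling constants absorbed in $J$, the intensity of $D^R$ is
$$f^R(b,d)=\sum_{\text{cases}}\int J(b,d,\omega)\,\mathbb P(\mathcal A)\,d\omega.\tag{4.2}$$
Here $\mathcal A$ is the event that the marked points, once added to $\mathcal P$, produce the point $(b,d)$ of $D^R$ in this way.

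The same formula and Step 1 show that $|D^{R+1}-D^R|$ has intensity at most $Ce^{-cR}$. So $f^R$ converges uniformly and exponentially fast to a bounded function $f$. By Cauchy–Schwarz,
$$\|\langle g,D^{R+1}-D^R\rangle\|_{L^2}\le Ce^{-cR}\|g\|_2.\tag{4.3}$$

*Step 3: Hölder continuity and (L3).* We use a consequence of the Remez inequality [6]. Consider a polynomial of bounded degree in boundedly many coordinates of size $O(R)$, and in sines and cosines of boundedly many angles. If it is not identically zero, the set where its absolute value is at most $\tau$ has measure at most $CR^C\tau^c$. The bound is uniform over compact families of such functions.

Keep $\omega$ and $\mathcal P$ fixed, and move $(b,d)$ by $\tau$. Exclude the configurations in which a marked point crosses $\partial B(0,R)$; they have measure at most $CR\tau$. At both endpoints of the move, also exclude the configurations within $C\tau$ of one of these coincidences:

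1. the marked triangle is right-angled;
2. another point lies on its circumcircle;
3. another pair is at distance $2b$;
4. another triple has circumradius $d$.

Each coincidence is the vanishing of a polynomial in $\omega$ and at most three Poisson points. None vanishes identically, for any fixed $(b,d)\in\overline\Omega$. Indeed, no right angle is forced, because $b<d$. Any other point can move off the circle, and any other pair can vary in length. Any other triple can be made distinct and collinear, where
$$(\text{product of sides})^2-16d^2(\text{area})^2\ne0.$$
By the Mecke formula, the excluded configurations have measure at most $CR^C\tau^c$.

On the remaining configurations $\mathcal A$ does not change. The function $\rho$ changes uniformly by $O(\tau)$, and $o$ remains a local maximum. A component containing a point higher than $o$ is unbounded or contains a higher local maximum. By 4, that maximum is higher by a margin which survives the move. So (4.1) shows that $b(o)$ changes by $O(\tau)$. By 3, it is still $|p-q|/2$.

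Thus $f^R$ changes by at most $CR^C\tau^c$. Taking $R=\lceil\log^2(1/\tau)\rceil$ shows that $f$ is Hölder.

A pair counted in (L3) comes from two different triples within $C\log^2n$ of each other, whose circumradii are at most $T$ and differ by at most $n^{-1/4}$. Equality of the two circumradii is a non-trivial polynomial condition. The same estimate bounds the expected number of such pairs by $O_\prec(n^{1-c})$.

*Step 4: positivity.* Fix $(b,d)\in\overline\Omega$. In the circle of radius $d$ about $o$, inscribe an acute triangle with one side longer than $2b$. Draw the ray from $o$ through the midpoint of that side.

On the concentric circle of radius $d+\epsilon$, place $p,q$ at distance $2b$, symmetrically about the ray. Fill the longer arc between them with points at spacing less than $b$. Allow no other points within $5d$ of $o$.

Along the ray, $\rho\ge b$ until we reach a point with $\rho>d$. So $b(o)\ge b$. Conversely, the boundary of the outer polygon lies in $\{\rho\le b\}$. Every $z$ inside it satisfies $\rho(z)^2\le(d+\epsilon)^2-|z-o|^2$, by writing $z$ as a convex combination of the vertices. For small $\epsilon$, the inequality $\rho(z)>d$ would put $z$ so close to $o$ that it is within $d$ of a vertex of the acute triangle. This is impossible, so $b(o)=b$.

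These properties survive small perturbations that keep $b$ and $d$ fixed, using the perpendicular bisector of $pq$ as the exit path. Hence the first case of (4.2) has a positive lower bound independent of large $R$. So $f(b,d)>0$, and (L2) holds.

*Step 5: covariances.* For distant squares $i,i'$, replace $R$ by a third of their distance, if that is smaller. The resulting diagrams are independent. So (4.3) gives
$$|\operatorname{Cov}(\langle g,D_i\rangle,\langle g,D_{i'}\rangle)|\le Ce^{-c|i-i'|}\|g\|_2^2.$$
This proves the bound in (L4). It also shows that the variance converges to
$$\sum_{i\in\mathbb Z^2}\operatorname{Cov}(\langle g,D_0^\infty\rangle,\langle g,D_i^\infty\rangle),$$
where $D_i^\infty$ is the limit as $R\to\infty$.

Sum this over the indicators $g$ of the cells of a partition of $\Omega$, and let the mesh tend to zero. Different triangles almost surely have different circumradii. By dominated convergence the sum tends to $\mathbb E|D_0^\infty|=\int_\Omega f>0$. So some limiting variance is non-zero. ∎

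## 5 Distance correlation with other summaries

From now on $D$ is a local model with the metric $d_\Omega$. Let $Y_n$ be a non-constant random element of a separable metric space $\mathcal Y$, paired with $D$ and with finite second moment.

We say that $Y_n$ *converges with $D$* to a non-constant $Y$ if two conditions hold. First, $(\eta(g_1),\dots,\eta(g_q),Y_n)$ converges in law to $(Z(g_1),\dots,Z(g_q),Y)$ for every finite family. Second, the squared distances of $Y_n$ from a base point are uniformly integrable.

**Proposition 5.1.** *Uniformly over all choices of $\mathcal Y$ and $Y_n$,*
$$\operatorname{dcor}(D,Y_n)=\frac{-\mathbb E[\mathfrak g_n\,d_{\mathcal Y}(Y_n,Y_n')]}{\|\mathfrak g_n\|_{L^2}\sqrt{\operatorname{dvar}(Y_n)}}+o(1).\tag{5.1}$$
*If $Y_n$ converges with $D$ to $Y$, then*
$$\operatorname{dcor}(D,Y_n)\to\frac{-\sum_k\lambda_k^{-1}\,\mathbb E[Z(e_k)Z'(e_k)\,d_{\mathcal Y}(Y,Y')]}{\|\mathfrak g\|_{L^2}\sqrt{\operatorname{dvar}(Y)}}.\tag{5.2}$$

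*Proof.* By Theorem 3.1(c) and (2.1), the unit vectors in the directions of $d_\Omega(D,D')^\circ$ and $-\mathfrak g_n$ differ by $o(1)$ in $L^2$. Take the inner product with the unit vector in the direction of $d_{\mathcal Y}(Y_n,Y_n')^\circ$. The centring terms drop out, since $\mathfrak g_n$ has mean zero given either $(D,Y_n)$ or $(D',Y_n')$. This proves (5.1).

By Lemma 2.2(b), the series for $\mathfrak g_n$ can be truncated with an error that is small uniformly in $n$. Each remaining term converges by uniform integrability. So does $\operatorname{dvar}(Y_n)$, which is a combination of expected products of two distances among three independent copies. ∎

The next result needs no negative type assumption on either side.

**Theorem 5.2.** *Take a linear summary for which $\|Z(\Phi)\|_*$ is not almost surely zero. Then its distance correlation with $d_\Omega$, computed from the same diagram, converges to a strictly positive limit. The limit is (5.2) with $Y=Z(\Phi)$. The hypothesis holds for every summary that separates densities. In particular it holds for the sliced Wasserstein, scale space and $L^1$ landscape distances.*

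*Proof.* Distance correlation is unchanged by translation and scaling, so take $Y_n=\langle\Phi,\eta\rangle$. The coordinates of $\Phi$ satisfy $\sum_m\|\Phi_m\|_2^2<\infty$. By (L4), the tails of $Y_n$ in these coordinates are uniformly small in $L^2$. Hence $Y_n$ converges with $D$ to the Gaussian vector $Y=Z(\Phi)$.

The fields $(Z\pm Z')/\sqrt2$ are independent copies of $Z$. Writing $Z(e_k)Z'(e_k)$ as a difference of squares gives
$$-\mathbb E\big[Z(e_k)Z'(e_k)\,\|Y-Y'\|_*\big]=\tfrac1{\sqrt2}\operatorname{Cov}\big(Z(e_k)^2,\|Y\|_*\big).$$

When $Z(e_k)$ is not zero, write $Y=Z(e_k)y_k+Y_k^\perp$, with $Y_k^\perp$ centred and independent of $Z(e_k)$. The function $t\mapsto\mathbb E\|ty_k+Y_k^\perp\|_*$ is even and convex, so it is non-decreasing in $|t|$. The covariance is therefore non-negative. It is positive if $\|y_k\|_*>0$, since the function is then unbounded.

If a continuous linear functional annihilates every $y_k$, its value at $Y$ is uncorrelated with every $Z(e_k)$, and so is zero. Thus $Y$ lies almost surely in the closed span of the $y_k$, and some $\|y_k\|_*$ is positive. This makes (5.2) positive.

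Finally, let $\Sigma$ be the covariance operator of $Z$ on $L^2(\Omega)$. Then
$$\mathbb E[Z(g)Z(\Phi)]=\int\Phi\,\Sigma g.\tag{5.3}$$
By (L4), $\Sigma g\ne0$ for some $g$. If the summary separates densities, the right side has positive seminorm, so $\|Z(\Phi)\|_*$ is not almost surely zero. ∎

## 6 Distance correlation with a covariate

We can now say which relationships the Wasserstein distance correlation detects.

**Theorem 6.1.** *Let $D$ be a local model.*

*(a) For any covariates $Y_n$ in spaces of negative type, $\liminf_n\operatorname{dcor}(D,Y_n)\ge0$.*

*(b) Suppose that $\mathcal Y$ has strong negative type and $Y_n$ converges with $D$ to $Y$. Then*
$$\lim_n\operatorname{dcor}(D,Y_n)=0\iff\mathbb E[Z(g)\mid Y]=0\ \text{ for every }g\in L^2(\Omega).$$

*Proof.* The signed measure $\sigma_k(\cdot)=\mathbb E[\eta(e_k)\mathbf 1\{Y_n\in\cdot\}]$ has total mass zero and finite first moment. The numerator of (5.1) is
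$$-\sum_k\lambda_k^{-1}\iint d_{\mathcal Y}\,d\sigma_k\,d\sigma_k.$$
Every term is non-negative, which proves (a).

For (b), define $\sigma_k$ using $(Z,Y)$ instead. By strong negative type, (5.2) vanishes exactly when every $\sigma_k$ is zero. This says that $\mathbb E[Z(e_k)\mid Y]=0$ for all $k$. The map $g\mapsto Z(g)$ is linear and continuous in $L^2$, so the condition extends to all $g$. ∎

For example, take a bounded $g$ with $\operatorname{Var}Z(g)>0$, and put $Y_n=|\eta(g)|$. This covariate records how far a statistic of the diagram is from its mean, and it is a function of the diagram. By symmetry, $\mathbb E[Z(h)\mid|Z(g)|]=0$ for every $h$. Its distance correlation with $d_\Omega$ therefore tends to zero.

The scale space distance does detect this covariate. By (5.3), some coordinate of $Z(\Phi)$ is correlated with $Z(g)$, so their squares are correlated. Thus $Z(\Phi)$ and $|Z(g)|$ are dependent. Both lie in separable Hilbert spaces, so their distance correlation is positive [19], and it is the limit of the distance correlations at finite $n$.

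## 7 Future directions

The first open problem is to remove the window from Theorem 4.1. The intensity of the full diagram degenerates near the boundary of its support and in the tails, and our locality argument fails on the line $b=r_c$. The answer may be different. If the Green function of the full intensity is not square integrable, rare features could dominate the distance variance.

A second problem concerns other exponents. Lemma 3.4 should have an analogue for other costs, but the Taylor expansion in Proposition 3.6 produces a closed equation only for the quadratic cost. The simulations in [23] suggest that $d_1$ and $d_2$ stay strongly correlated, while the bottleneck distance behaves differently.

Finally, one would like to treat Erdős–Rényi flag complexes and alpha complexes in higher dimensions. The diagram is planar in those models too. Section 3 will apply to any window in which Definition 2.1 can be verified, and the main missing ingredient is a quantitative locality theorem for the persistence pairing.
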